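# Nested Pseudo-Likelihood for Inverse Reinforcement Learning: Cycles, Relaxation and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested pseudo-likelihood (NPL) algorithm estimates the reward of an entropy-regularized Markov decision process by alternating a logistic regression with one step of soft policy iteration. It has been known since 2002 that any limit of NPL solves the likelihood equations, but not whether the iteration converges from an arbitrary start. We show that it need not. For every discount factor, NPL can oscillate forever on a correctly specified model with six states and a strictly concave likelihood. We then study the usual remedy, which averages the new policy with the old one. Arithmetic averaging can fail at every step size on a single model. Geometric averaging with a small enough step converges from every start and on all data, whether or not the model is correctly specified. When every state is observed we give an explicit step size, whose dependence on the discount factor and on the least observed state is optimal.

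## 1. Introduction

A standard way to infer an agent's reward from its behavior is maximum likelihood. The agent is assumed to act optimally in an entropy-regularized Markov decision process (MDP), and the reward parameters are chosen to make the observed actions most probable. This model is known as dynamic discrete choice in econometrics (Rust, 1987) and as maximum causal entropy inverse reinforcement learning in machine learning (Ziebart et al., 2010). Fitting it is expensive, because each evaluation of the likelihood requires solving an MDP.

The nested pseudo-likelihood (NPL) algorithm of Aguirregabiria and Mira (2002) avoids this cost. It evaluates the current policy, fits the reward by logistic regression on the resulting action values, and takes one soft greedy step. NPL is a standard estimator for dynamic discrete choice, and it has also been applied to inverse reinforcement learning (Sanghvi et al., 2021).

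Its main guarantee, however, is conditional. Aguirregabiria and Mira proved that a limit of NPL, if there is one, is a root of the likelihood equations. The recent survey of Rawat and Rust (2026) still states the result in this form. The known convergence results are local. With a correctly specified model, a large sample and a good initial policy, the iterates quickly approach the maximum likelihood estimate (Kasahara and Shimotsu, 2008; Dearing and Blevins, 2025). Chen et al. (2026) give local conditions for an extension with latent types.

NPL is known to fail in games, where the best-response map can be unstable at an equilibrium (Pesendorfer and Schmidt-Dengler, 2010; Aguirregabiria and Marcoux, 2021). That mechanism is absent for a single agent. For a fixed reward, soft policy iteration converges globally and has zero Jacobian at its fixed point. To our knowledge, neither a proof of global convergence nor a counterexample has been published for single-agent NPL.

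The closest work is that of Kasahara and Shimotsu (2012). They propose relaxing the policy update log-linearly, and give conditions under which this makes a fixed point locally stable. Zeng et al. (2022) obtain global guarantees for a different algorithm, which replaces the regression by a small gradient step.

We ask whether NPL converges from an arbitrary start and, if not, whether relaxation repairs it. Our contributions are as follows.

1. We prove that geometrically relaxed NPL converges from every start to a stationary point of the likelihood, for arbitrary data. The step size can be a small constant, or can be found by backtracking with no extra policy evaluations (Theorem 6).
2. We show that the right step size is of order $(1-\gamma)\mu_{\min}$ when the logits are bounded. Here $\gamma$ is the discount factor and $\mu_{\min}$ is the smallest state frequency (Proposition 7).
3. We show that the original NPL can oscillate forever, even on complete episodes from a correctly specified model with a strictly concave likelihood (Theorem 8).
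4. We construct one correctly specified model on which arithmetic relaxation fails for every constant step size (Theorem 9).

## 2. Problem Formulation

We consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, discount factor $\gamma\in(0,1)$ and known transitions $P(\cdot\mid s,a)$. These may have total mass below one, and the remainder is the probability that the episode ends. We write $(PV)(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. All policies give positive probability to every action.

The soft values of a policy $\pi$ under a reward $r$ solve
$$
V^\pi_r(s)=\sum_a\pi(a\mid s)\big[Q^\pi_r(s,a)-\log\pi(a\mid s)\big],\qquad Q^\pi_r=r+\gamma PV^\pi_r .
$$
The soft Bellman operator $(T_rV)(s)=\log\sum_a\exp\big((r+\gamma PV)(s,a)\big)$ is a $\gamma$-contraction in the supremum norm. Its fixed point is $V^*_r=\max_\pi V^\pi_r$, and the optimal policy is $\exp(r+\gamma PV_r^*-V_r^*)$. Consequently,
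$$
\pi\text{ is optimal for }r\iff \log\pi=r+\gamma PU-U\ \text{ for some }U:\mathcal S\to\mathbb R, \tag{1}
$$
and in that case $U=V_r^*=V_r^\pi$.

Rewards have the form $r_\theta(s,a)=r_0(s,a)+\phi(s,a)^\top\theta$, with $\theta$ in a compact convex polytope $\Theta\subset\mathbb R^d$. We use the subscript $\theta$ for $r_\theta$ and write $\pi_\theta$ for the optimal policy.

The data are a distribution $\nu$ on state-action pairs, either empirical or a population limit, with state marginal $\mu$. A state is *observed* if $\mu(s)>0$. The log-likelihoods of a policy and of a parameter are
$$
\ell(\pi)=\sum_{s,a}\nu(s,a)\log\pi(a\mid s),\qquad L(\theta)=\ell(\pi_\theta).
$$
The model is *correctly specified* if $\nu(s,a)=\mu(s)\pi_{\theta^*}(a\mid s)$ for some $\theta^*\in\Theta$. A point $\theta$ is *stationary* if $\nabla L(\theta)$ lies in the normal cone $N_\Theta(\theta)$. In the interior of $\Theta$, this means $\nabla L(\theta)=0$.

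Let $\Psi(\theta,\pi)(a\mid s)\propto\exp Q^\pi_\theta(s,a)$ be the soft greedy policy. From an initial policy $\pi_0$, NPL computes
$$
\theta_k=\arg\max_{\theta\in\Theta}\ell\big(\Psi(\theta,\pi_k)\big),\qquad \psi_k=\Psi(\theta_k,\pi_k), \tag{2}
$$
and sets $\pi_{k+1}=\psi_k$. The action values $Q^\pi_\theta$ are affine in $\theta$. Their linear part is $F^\pi\theta$, where $F^\pi(s,a)$ is the expected discounted sum of the features. The maximization in (2) is therefore a logistic regression.

Substituting $Q^\pi_\theta=\log\Psi(\theta,\pi)+T_\theta V^\pi_\theta$ into the definition of $V^\pi_\theta$ gives
$$
(T_\theta V^\pi_\theta-V^\pi_\theta)(s)=\mathrm{KL}\big(\pi\,\|\,\Psi(\theta,\pi)\big)(s), \tag{3}
$$
where the divergence is between the action distributions at $s$. This is the one-step form of the identity between soft policy improvement and reverse KL reduction (Chan et al., 2021).

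## 3. Relaxed NPL

In this section we define the two relaxations and record when the likelihood is concave.

### 3.1 Two Ways to Average Policies

Both relaxations keep (2) and move only part of the way to $\psi_k$, with a step size $\alpha_k\in(0,1]$:
$$
\textbf{Geometric: }\ \pi_{k+1}\propto\pi_k^{1-\alpha_k}\psi_k^{\alpha_k},\qquad\quad
\textbf{Arithmetic: }\ \pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\psi_k .
$$
At each state, the geometric average minimizes $(1-\alpha_k)\mathrm{KL}(p\|\pi_k)+\alpha_k\mathrm{KL}(p\|\psi_k)$ over $p$. The arithmetic average minimizes the same expression with the arguments of both divergences swapped. The geometric rule is the normalized form of the relaxation of Kasahara and Shimotsu (2012). It is also an entropy-regularized natural policy gradient step for the reward $r_{\theta_k}$ (Cen et al., 2022).

Both rules reduce to NPL when $\alpha_k=1$. They have the same fixed points and the same linearization at those points, so a local stability analysis cannot separate them.

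### 3.2 Concavity and the State Distribution

By (1),
$$
L(\theta)=\sum_{s,a}\nu(s,a)r_\theta(s,a)-\sum_s\big(\mu-\gamma P^\top\nu\big)(s)\,V^*_\theta(s), \tag{4}
$$
where $(P^\top\nu)(s)=\sum_{s',a}\nu(s',a)P(s\mid s',a)$. Since $V_\theta^*$ is a maximum of affine functions, $L$ is concave whenever $\mu\ge\gamma P^\top\nu$. This holds for population data from a stationary process or from complete episodes. It also holds for a finite sample of complete episodes when transitions are deterministic. For other state distributions, $L$ need not be concave.

## 4. Theoretical Results on Convergence Guarantees

We first prove convergence under geometric relaxation and show that the step size cannot be improved. We then give counterexamples for the original algorithm and for arithmetic relaxation. The proofs are in Appendix A.

### 4.1 Definitions and Assumptions

Our one assumption ensures that the regression in (2) has a unique solution.

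**Assumption 1.** For every policy $\pi$, the function $\theta\mapsto\ell(\Psi(\theta,\pi))$ is strictly concave on $\mathbb R^d$.

The *span* of a function on $\mathcal A$ is its maximum minus its minimum. Let $\Pi_b$ be the compact convex set of policies for which $\log\pi(\cdot\mid s)$ has span at most $b$ at every state. We set
$$
c=\frac{2}{1-\gamma},\qquad b_0=1+\sup_{\theta\in\Theta,\,\pi,\,s}\operatorname{span}Q^\pi_\theta(s,\cdot)<\infty,\qquad D_k(s)=\mathrm{KL}(\pi_k\|\psi_k)(s).
$$

**Definition 2 (Reward Residual).** Choose any $\bar\theta_0\in\Theta$ and let $\xi_0=\log\pi_0-r_{\bar\theta_0}$. Along a run of geometric NPL, define
$$
\bar\theta_{k+1}=(1-\alpha_k)\bar\theta_k+\alpha_k\theta_k,\qquad
\xi_{k+1}(s,a)=(1-\alpha_k)\xi_k(s,a)-\mathrm{KL}(\pi_k\|\pi_{k+1})(s),
$$
and let $\delta_k=\|\xi_k\|_\infty$.

### 4.2 Convergence with Geometric Relaxation

The central observation is that averaging policies geometrically amounts to averaging rewards.

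**Lemma 3 (Relaxation in Reward Space).** *Under geometric relaxation, $\pi_k$ is exactly optimal for the reward $r_{\bar\theta_k}+\xi_k$. Moreover, $\ell(\psi_k)\ge\ell(\pi_k)-c\delta_k$.*

The residual therefore measures how far $\pi_k$ is from being a policy of the model. It contracts at first order in the step size, while the KL term that feeds it is of second order. For a fixed reward in continuous time, the related fact that natural gradient flow passes through regularized optimal policies is due to Müller and Cayci (2024).

The likelihood sees only an average over observed states, whereas the residual is affected by every state. The next lemma connects the two.

**Lemma 4 (Coverage).** *For each $b\ge1$ there is $\Lambda(b)\ge1$, depending only on $b$, the model and the data, such that*
$$
\max_sD_k(s)\le\Lambda(b)\big(\mathbb E_\mu[D_k]+\delta_k\big)\qquad\text{whenever }\pi_k,\psi_k\in\Pi_b .
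$$
*If $\mu_{\min}=\min_s\mu(s)>0$, one can take $\Lambda(b)=1/\mu_{\min}$.*

We now penalize the likelihood by the residual, as is done with exact penalty functions in sequential quadratic programming (Han, 1977). Define the merit $\Phi_k$ and the gap $G_k$ by
$$
\Phi_k=\ell(\pi_k)-2c\delta_k,\qquad
G_k=\big[\ell(\psi_k)-\ell(\pi_k)+c\delta_k\big]+\delta_k+\mathbb E_\mu[D_k].
$$
All three terms of $G_k$ are nonnegative, the first by Lemma 3.

**Proposition 5 (Sufficient Ascent).** *Let $b\ge1$ and $\pi_k,\psi_k\in\Pi_b$. If $\alpha_k\le(1-\gamma)/(40\,b\,\Lambda(b))$, then*
$$
\Phi_{k+1}-\Phi_k\ \ge\ \tfrac12\alpha_kG_k. \tag{5}
$$

Checking (5) for a trial step takes $O(|\mathcal S||\mathcal A|)$ operations and no policy evaluation, so it can serve as a backtracking test. If (5) holds at every step, then $\Phi_k\le0$ gives $\min_{k<T}G_k\le2|\Phi_0|/\sum_{k<T}\alpha_k$. In fact, the whole sequence converges.

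**Theorem 6 (Global Convergence).** *Let the data be arbitrary, subject to Assumption 1. Run geometric NPL from any policy, using either*

*(a) a constant step size $\alpha\le(1-\gamma)/(40\,b_0\,\Lambda(b_0))$, or*

*(b) the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ that satisfies (5).*

*Then $\theta_k$ converges to a stationary point $\theta_\infty$ of $L$, and $\pi_k\to\pi_{\theta_\infty}$. If $L$ is concave, $\theta_\infty$ is a maximum likelihood estimate. If $L$ is strongly concave on $\Theta$, the policies converge at a geometric rate. In (a), $b_0$ may be replaced by any $b\ge1$ such that $\pi_k,\psi_k\in\Pi_b$ for all large $k$.*

#### 4.2.1 The Step Size Cannot Be Improved

When the logits have span at most 2, Theorem 6 permits the step size $(1-\gamma)\mu_{\min}/80$. A constant multiple of this step can already produce a cycle.

**Proposition 7 (Sharpness).** *For every $\gamma\in[\frac12,1)$ and $\varepsilon\in(0,\frac12]$, there are a two-state model and data with $\mu_{\min}=\varepsilon$ for which Assumption 1 holds and $L$ is strictly concave. For every constant $\alpha\in[32(1-\gamma)\varepsilon,\,1]$, geometric NPL has a nonconvergent run on this model with $\pi_k,\psi_k\in\Pi_2$ for all $k$.*

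### 4.3 Counterexample for NPL without Relaxation

Proposition 7 uses data that the model cannot fit. One might therefore hope that NPL converges when the data are complete episodes generated by the model itself. This is false.

The example rests on a rarely taken branch. The regression is almost indifferent to what a parameter implies at the end of that branch. The next policy evaluation, however, follows the fitted policy, which may take the branch almost surely. The regression compensates for the resulting error by changing a second parameter, and this opens a second rare branch.

**Theorem 8 (NPL Counterexample).** *For every $\gamma\in(0,1)$ there is a model with six states, two actions, deterministic transitions and $\Theta=[-3,3]^2$ for which the following holds. Let $\nu$ be the distribution of state-action pairs in complete episodes of $\pi_{\theta^*}$, where $\theta^*=(0,0)$.*

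1. *Assumption 1 holds and $L$ is strictly concave.*
2. *For a nonempty open set of initial policies, the NPL iterates $\theta_k$ alternate forever between the sup-norm balls of radius $\frac12$ around $(0,2)$ and $(2,0)$.*

*With $n$ sampled episodes in place of the population, both statements hold with probability at least $1-Ce^{-n/C}$, for a constant $C$ depending on the model.*

The iterates stay in the interior of $\Theta$, so removing the constraint does not help. By Theorem 6, geometric relaxation finds the maximum likelihood estimate on this model from every start.

### 4.4 Counterexample for Arithmetic Relaxation

Under arithmetic averaging, an action that is no longer favored keeps an appreciable probability for a while. The regression reacts to this leftover probability. We arrange three such actions in a ring, so that the decay of each one triggers the growth of the next. A smaller step slows the rotation without stopping it.

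**Theorem 9 (Arithmetic Counterexample).** *For every $\gamma\in(0,1)$ there is a correctly specified model with twelve states, two actions and six parameters in which every state is observed, Assumption 1 holds, and $L$ has a unique maximizer. From a nonempty open set of initial policies, arithmetic NPL fails to converge for every constant $\alpha\in(0,1]$. It also fails for every sequence $\alpha_k\in(0,\frac{255}{256}]$ with $\sum_k\alpha_k=\infty$.*

## 5. Discussion and Conclusion

In this work we settled the global convergence of single-agent NPL. The algorithm can oscillate under correct specification, with unlimited data and a strictly concave likelihood. The local theory is unaffected, but its requirement of a good initial policy cannot be dropped.

Relaxation removes that requirement if it is done in logit space. The geometric average keeps each policy optimal for a nearby reward, which turns the iteration into an ascent method. The arithmetic average agrees with it to first order near a fixed point and can still fail at every step size.

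Several questions remain. When $L$ is not concave, Theorem 6 gives only a stationary point. The state distribution in Theorem 9 does not come from complete episodes, and we do not know whether small arithmetic steps suffice for such data. Finally, Lemma 3 uses a single agent and a reward that is affine in $\theta$, so games and models with latent types need separate arguments.

## Appendix A. Proofs

The proofs follow the order of Section 4. We write $\sigma(t)=1/(1+e^{-t})$, $\operatorname{sp}(t)=\log(1+e^t)$, and $h$ for the binary entropy. The letter $C$ denotes a constant that does not depend on $k$ and may change from line to line.

### A.1 Proofs for Section 4.2: Convergence with Geometric Relaxation

We begin with a bound of the self-concordance type used by Bach (2010).

**Lemma 10.** *Let $p,q$ be positive distributions on $\mathcal A$, and let $X=\log(q/p)$ have span at most $B>0$. Let $p_t\propto pe^{tX}$. If $0<\alpha\le\min(1,1/B)$, then $\mathrm{KL}(p\|p_\alpha)\le(2+B)\,\alpha^2\,\mathrm{KL}(p\|q)$.*

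**Proof.** Let $f(t)=\mathrm{KL}(p\|p_t)=\log\mathbb E_pe^{tX}-t\,\mathbb E_pX$. Then $f(0)=f'(0)=0$ and $f''(t)=\operatorname{Var}_{p_t}(X)$. The third derivative is the third central moment, so $|f'''|\le Bf''$. Hence $e^{-Bt}f''(0)\le f''(t)\le e^{Bt}f''(0)$ for $t\ge0$. Integrating twice gives
$$
f(\alpha)\le\frac{e^{\alpha B}-1-\alpha B}{B^2}f''(0)\le\alpha^2f''(0),\qquad
f(1)\ge\frac{e^{-B}-1+B}{B^2}f''(0)\ge\frac{f''(0)}{2+B}.
$$
The last inequality is equivalent to $\tanh(B/2)\le B/2$. ∎

**Proof of Lemma 3.** Write $\alpha=\alpha_k$ and $e_k(s)=\mathrm{KL}(\pi_k\|\pi_{k+1})(s)$. Let $Z(s)\le1$ be the normalizer of the geometric average. Averaging $\log\pi_{k+1}-\log\pi_k$ under $\pi_k$ gives $-\log Z=\alpha D_k-e_k$. Therefore
$$
\log\pi_{k+1}=(1-\alpha)\log\pi_k+\alpha\log\psi_k+\alpha D_k-e_k,\qquad 0\le e_k\le\alpha D_k. \tag{6}
$$

We prove the first claim by induction. For $k=0$, it is (1) with $U=0$. Suppose that $\log\pi_k=r_{\bar\theta_k}+\xi_k+\gamma PU-U$, and let $V=V^{\pi_k}_{\theta_k}$. By (3),
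$$
\log\psi_k=r_{\theta_k}+\gamma PV-V-D_k .
$$
Substitute both expressions into (6). The terms in $D_k$ cancel. Since $r_\theta$ is affine in $\theta$,
$$
\log\pi_{k+1}=r_{\bar\theta_{k+1}}+\xi_{k+1}+\gamma PU'-U',\qquad U'=(1-\alpha)U+\alpha V.
$$
By (1), this completes the induction.

For the second claim, the action values of $\pi_k$ under $r_{\bar\theta_k}+\xi_k$ equal $\log\pi_k+U$. Removing $\xi_k$ from the reward subtracts a function $q_k$ with $\|q_k\|_\infty\le\delta_k/(1-\gamma)$. For every $\theta$, we thus have
$$
\Psi(\theta,\pi_k)\propto\pi_k\exp\big(F^{\pi_k}(\theta-\bar\theta_k)-q_k\big),\qquad \operatorname{span}q_k(s,\cdot)\le c\delta_k. \tag{7}
$$
In particular, $\log\Psi(\bar\theta_k,\pi_k)\ge\log\pi_k-c\delta_k$. By convexity $\bar\theta_k\in\Theta$, so $\ell(\psi_k)\ge\ell(\Psi(\bar\theta_k,\pi_k))\ge\ell(\pi_k)-c\delta_k$. ∎

**Proof of Lemma 4.** If $\mu_{\min}>0$, then $\max_sD_k\le\mathbb E_\mu[D_k]/\mu_{\min}$.

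For the general case, use the notation of Lemma 10 with $p=\pi_k(\cdot\mid s)$ and $q=\psi_k(\cdot\mid s)$. Then $D_k(s)=\int_0^1(1-t)\operatorname{Var}_{p_t}(X)\,dt$, and every entry of $p_t$ is at least $e^{-b}/|\mathcal A|$. So $D_k(s)$ and $(\operatorname{span}X)^2$ agree up to factors depending only on $b$ and $|\mathcal A|$.

Assumption 1 implies that, for $v\ne0$, the function $F^\pi(s,\cdot)v$ is nonconstant at some observed state. By compactness of $\Pi_b$,
$$
\|v\|\le C\max_{s:\,\mu(s)>0}\operatorname{span}\big(F^\pi(s,\cdot)v\big)\qquad\text{for all }v\text{ and all }\pi\in\Pi_b.
$$
Take $v=\theta_k-\bar\theta_k$. Applying (7) at the observed states gives $\|v\|\le C(\sqrt{\mathbb E_\mu[D_k]}+\delta_k)$. Applying it at all states then gives
$$
\max_sD_k\le C(\|v\|+\delta_k)^2\le C\big(\mathbb E_\mu[D_k]+\delta_k^2\big).
$$
This proves the claim when $\delta_k\le1$. When $\delta_k>1$, use $D_k\le2b$. The constants depend only on $b$, the model and the data. ∎

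**Proof of Proposition 5.** Averaging (6) under $\nu$ gives
$$
\ell(\pi_{k+1})-\ell(\pi_k)=\alpha\big[\ell(\psi_k)-\ell(\pi_k)\big]+\alpha\,\mathbb E_\mu[D_k]-\mathbb E_\mu[e_k].
$$
Definition 2 gives $\delta_{k+1}\le(1-\alpha)\delta_k+\max_se_k$. Combining these and using $c\ge1$,
$$
\Phi_{k+1}-\Phi_k\ge\alpha G_k-(1+2c)\max_se_k .
$$
Lemma 10 applies with $B=2b$, and $2+B\le4b$. Together with Lemma 4, it gives $\max_se_k\le4b\alpha^2\Lambda(b)G_k$. Since $1+2c\le5/(1-\gamma)$, the subtracted term is at most $20b\Lambda(b)\alpha^2G_k/(1-\gamma)\le\alpha G_k/2$. ∎

**Proof of Theorem 6.** We pass from ascent to convergence with a Łojasiewicz inequality, as Bolte and Pauwels (2016) do for sequential quadratic programming.

*Step 1: ascent.* At every state,
$$
\operatorname{span}\log\pi_{k+1}\le(1-\alpha_k)\operatorname{span}\log\pi_k+\alpha_k(b_0-1).
$$
All iterates therefore lie in one set $\Pi_{b_1}$ with $b_1\ge b_0$, which also contains every $\pi_\theta$ with $\theta\in\Theta$. In case (a), the iterates eventually lie in $\Pi_{b_0}$, or in $\Pi_b$ by hypothesis, so Proposition 5 applies. In case (b), Proposition 5 with $b_1$ shows that backtracking stops at a step bounded away from zero.

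In both cases, (5) holds for all large $k$ and $\inf_k\alpha_k>0$. We consider only such $k$ from now on. Since $\Phi_k\le0$, it increases to a limit $\Phi_\infty$. Put $\Delta_k=\Phi_{k+1}-\Phi_k$, so that $\Delta_k\to0$. By (5), Lemma 4 and the nonnegativity of the terms of $G_k$,
$$
\max_sD_k+\delta_k+|\ell(\psi_k)-\ell(\pi_k)|\le C\Delta_k. \tag{8}
$$

*Step 2: comparison with the true likelihood.* For any $\theta$ and $\pi$, let $\kappa=\max_s\mathrm{KL}(\pi\|\Psi(\theta,\pi))(s)$. By (3) and contraction, $\|V_\theta^*-V_\theta^\pi\|_\infty\le\kappa/(1-\gamma)$. Hence
$$
\|\log\Psi(\theta,\pi)-\log\pi_\theta\|_\infty\le c\kappa. \tag{9}
$$
From (8), (9) and Pinsker's inequality,
$$
|L(\theta_k)-\Phi_k|\le C\Delta_k,\qquad\|\pi_k-\pi_{\theta_k}\|\le C\sqrt{\Delta_k}. \tag{10}
$$

The function $L$ is real analytic, by the analytic implicit function theorem applied to $V=T_\theta V$. The policy $\Psi(\theta',\pi_\theta)$ is smooth in $\theta'$ and equals $\pi_\theta$ at $\theta'=\theta$. So (9) gives $\ell(\Psi(\theta',\pi_\theta))-L(\theta')=O(\|\theta'-\theta\|^2)$. Writing $J(\theta,\pi)=\nabla_\theta\ell(\Psi(\theta,\pi))$, we recover the identity $\nabla L(\theta)=J(\theta,\pi_\theta)$ of Aguirregabiria and Mira (2002).

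The map $J$ is Lipschitz on $\Theta\times\Pi_{b_1}$, and $J(\theta_k,\pi_k)\in N_\Theta(\theta_k)$ by (2). With $m(\theta)=\operatorname{dist}(\nabla L(\theta),N_\Theta(\theta))$, we conclude from (10) that
$$
m(\theta_k)\le C\sqrt{\Delta_k}. \tag{11}
$$
The normal cone has a closed graph. Every limit point of $(\theta_k)$ is therefore stationary, and by (10) it has likelihood $\Phi_\infty$.

*Step 3: finite length.* We use Theorem 3.1 of Bolte et al. (2007). It concerns a subanalytic function $f$ that has closed domain and is continuous on it. Near each critical point $x_0$, it gives $|f(x)-f(x_0)|^\rho\le C\operatorname{dist}(0,\partial f(x))$ for some $\rho\in[0,1)$.

Apply this to the function equal to $-L$ on $\Theta$ and $+\infty$ elsewhere, for which the distance on the right is $m(\theta)$. Finitely many of the resulting neighborhoods cover the compact set of limit points of $(\theta_k)$. So there is one $\rho\in[\frac12,1)$ with $|L(\theta_k)-\Phi_\infty|^\rho\le Cm(\theta_k)$ for all large $k$.

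Let $R_k=\Phi_\infty-\Phi_k\ge0$. By (10) and (11),
$$
R_k^\rho\le|L(\theta_k)-\Phi_\infty|^\rho+(C\Delta_k)^\rho\le C\sqrt{\Delta_k}. \tag{12}
$$
If $R_k=0$, then $\Delta_k=0$. Otherwise, (12), the identity $\Delta_k=R_k-R_{k+1}$ and the concavity of $t^{1-\rho}$ give
$$
\sqrt{\Delta_k}\le C\Delta_kR_k^{-\rho}\le C\big(R_k^{1-\rho}-R_{k+1}^{1-\rho}\big).
$$
Hence $\sum_k\sqrt{\Delta_k}<\infty$. By Pinsker's inequality, (6) and (8), we have $\|\pi_{k+1}-\pi_k\|\le C\sqrt{\Delta_k}$. So $\pi_k$ converges.

*Step 4: the limit.* By Assumption 1, the maximizer in (2) is a continuous function of $\pi_k$. Thus $\theta_k$ converges to a stationary point $\theta_\infty$, and $\pi_k\to\pi_{\theta_\infty}$ by (10). If $L$ is concave, a stationary point is a maximizer. If $L$ is strongly concave, then $\max_\Theta L-L(\theta)\le Cm(\theta)^2$, so we can take $\rho=\frac12$. Then (12) reads $R_k\le C(R_k-R_{k+1})$. It follows that $R_k$, and with it $\|\pi_{k+1}-\pi_k\|$, decays geometrically. ∎

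**Proof of Proposition 7.** There are two states, $x$ and $z$. At $x$, action 0 ends the episode and action 1 moves to $z$, both with zero reward. At $z$, both actions stay at $z$, with rewards $\pm\theta-\log2$. Let $\Theta=[-t,t]$ with $t=\sqrt{1-\gamma}$. The data put mass $\varepsilon/2$ on each action at $z$, mass $(1-\varepsilon)/4$ on $(x,1)$, and mass $3(1-\varepsilon)/4$ on $(x,0)$.

Suppose that the current policy at $z$ is proportional to $e^{\pm u}$, with $u\in[-t,t]$. Then $\Psi(\theta,\pi)$ is proportional to $e^{\pm\theta}$ at $z$, and its logit at $x$ is
$$
g(\theta,u)=\frac{\gamma}{1-\gamma}\big[\log\cosh u+(\theta-u)\tanh u\big].
$$
The regression minimizes $(1-\varepsilon)[\operatorname{sp}(g)-g/4]+\varepsilon\log(2\cosh\theta)$. This is strictly convex in $\theta$, with derivative
$$
H(\theta,u)=\frac{(1-\varepsilon)\gamma}{1-\gamma}\Big(\sigma(g)-\frac14\Big)\tanh u+\varepsilon\tanh\theta .
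$$
Setting $u=\theta$ in the objective gives $-L(\theta)$. This too is strictly convex, because $g(\theta,\theta)$ is convex and nonnegative, while $\operatorname{sp}(g)-g/4$ is convex and increasing for $g\ge0$.

Let $\theta(u)$ be the minimizer over $\Theta$. Geometric NPL updates $u$ by the continuous map $f(u)=(1-\alpha)u+\alpha\theta(u)$, which sends $[-t,t]$ into itself. For $u\ne0$, the derivative $H(u,u)$ has the sign of $u$, so $\theta(u)\ne u$. Thus $0$ is the only fixed point of $f$. Implicit differentiation of $H=0$ gives
$$
f'(0)=1-\alpha-\frac{\alpha\gamma(1-\varepsilon)}{4\varepsilon(1-\gamma)}\le-1-\alpha .
$$
So $f(f(u))>u$ for small $u>0$, while $f(f(t))\le t$. Some $u\in(0,t]$ therefore has period two, and the run started at the optimal policy for the parameter $u$ does not converge.

It remains to bound the logits. Since $0\le u\tanh u-\log\cosh u\le u^2/2$, we have $|g|\le\frac32$ on $[-t,t]^2$. The span at $z$ is at most $2t\le2$. All policies in the run thus lie in $\Pi_2$. ∎

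### A.2 Proofs for Section 4.3: Counterexample for NPL without Relaxation

**Proof of Theorem 8.** *The model.* For $j\in\{1,2\}$ there are states $x_j,y_j,z_j$, and we write $j'=3-j$. Episodes start at $x_1$ or $x_2$ with equal probability. Action 0 always ends the episode with zero reward. Action 1 moves from $x_j$ to $y_j$ and from $y_j$ to $z_j$, and it ends the episode at $z_j$. Writing $\theta^j$ for the coordinates of $\theta$, the rewards are
$$
r_\theta(x_j,1)=M\theta^{j'},\qquad r_\theta(y_j,1)=(\theta^j-1)\log M,\qquad r_\theta(z_j,1)=\frac{2M}{\gamma^2}(\theta^j-1),
$$
where $M>1$ will be large.

As $M\to\infty$, the probability of action 1 under $\pi_{\theta^*}$ tends to $0$ at $z_j$ and $y_j$, and to $\frac12$ at $x_j$. The population data therefore tend to the uniform distribution $\nu_\infty$ on the six pairs $(x_j,0)$, $(x_j,1)$ and $(y_j,0)$.

For a policy $\pi$, put $p_j=\pi(1\mid y_j)$ and $a_j=\pi(1\mid z_j)$. The logits of $\Psi(\theta,\pi)$ at $z_j$, $y_j$ and $x_j$ are
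$$
\begin{aligned}
Z_j&=\tfrac{2M}{\gamma^2}(\theta^j-1),\\
Y_j&=(\theta^j-1)\log M+\gamma\,[a_jZ_j+h(a_j)],\\
X_j&=M\theta^{j'}+\gamma\,[p_jY_j+h(p_j)].
\end{aligned} \tag{13}
$$

*Concavity.* Suppose that the data consist of complete episodes and that $x_1,x_2,y_1,y_2$ are observed. The logit $Y_j$ depends only on $\theta^j$ and has positive slope, so Assumption 1 holds.

In (4), the weight on $V^*_\theta(s)$ is $\mu(s)$ at $x_1$ and $x_2$, and $(1-\gamma)\mu(s)$ elsewhere. Moreover,
$$
V^*_\theta(x_j)=\operatorname{sp}\big(M\theta^{j'}+\gamma V_\theta^*(y_j)\big),\qquad V^*_\theta(y_j)=\operatorname{sp}\big((\theta^j-1)\log M+\gamma\operatorname{sp}(Z_j)\big).
$$
The second function has positive second derivative in $\theta^j$. So the Hessian of $V^*_\theta(x_j)$ dominates a positive multiple of the projection onto coordinate $j$. Summing over $j$ shows that $L$ has a negative definite Hessian.

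*One regression step.* Let $\mathcal U_j(\eta)$ be the open set of policies with $p_j>1-\eta$, $a_j>1-\eta$ and $a_{j'}<\eta$. We claim that there is $\eta\in(0,\frac16)$ with the following property. If $M>1/\eta$, $\|\nu-\nu_\infty\|_\infty<\eta$ and $\pi\in\mathcal U_1(\eta)$, then the maximizer in (2) is within $\frac12$ of $(0,2)$.

Suppose not, and take a sequence of violations with $\eta\to0$. Along it, (13) gives, uniformly on $\Theta$,
$$
\frac{X_1}M\to\theta^2+2(\theta^1-1),\qquad\frac{X_2}M\to\theta^1,\qquad\frac{Y_1}M\to\frac2\gamma(\theta^1-1),\qquad\frac{Y_2}M\to0 .
$$
At a state with logit $t$, actions 0 and 1 have losses $\operatorname{sp}(t)$ and $\operatorname{sp}(-t)$, and $|\operatorname{sp}(t)-t_+|\le\log2$. Pairs outside the support of $\nu_\infty$ have vanishing weight and loss $O(M)$. Therefore, uniformly on $\Theta$,
$$
-\frac6M\,\ell(\Psi(\theta,\pi))\ \to\ |\theta^2+2\theta^1-2|+|\theta^1|+\frac2\gamma(\theta^1-1)_+ .
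$$
The limit has the unique minimizer $(0,2)$. The maximizers in (2) thus converge to $(0,2)$, which is a contradiction. By symmetry, the claim also holds for $\mathcal U_2(\eta)$ and $(2,0)$.

*The oscillation.* Fix this $\eta$. Choose $M>1/\eta$ so large that the population data are within $\eta/2$ of $\nu_\infty$, and that $\sigma(M/\gamma^2)$ and $\sigma(\frac12\log M)$ both exceed $1-\eta$.

If $\pi_k\in\mathcal U_1(\eta)$, the claim gives $\theta_k^1\le\frac12$ and $\theta_k^2\ge\frac32$. By (13),
$$
Z_1\le-M/\gamma^2,\qquad Z_2\ge M/\gamma^2,\qquad Y_2\ge\tfrac12\log M .
$$
Hence $\pi_{k+1}\in\mathcal U_2(\eta)$. By symmetry, $\pi_{k+2}\in\mathcal U_1(\eta)$. Every start in $\mathcal U_1(\eta)$ therefore oscillates as stated.

*Finite samples.* Each episode contains between one and three pairs. By Hoeffding's inequality, the empirical data are within $\eta/2$ of the population data with probability at least $1-Ce^{-n/C}$. On that event, $\|\nu-\nu_\infty\|_\infty<\eta<\frac16$. The states $x_j$ and $y_j$ are then observed, and every step above applies. ∎

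### A.3 Proofs for Section 4.4: Counterexample for Arithmetic Relaxation

**Proof of Theorem 9.** *A ring.* Fix $K\ge32$. For $j\in\mathbb Z/3\mathbb Z$ there are states $x_j$ and $z_j$. Action 0 ends the episode with zero reward. Action 1 moves from $x_j$ to $z_j$, and it ends the episode at $z_j$. The rewards are
$$
r_\theta(x_j,1)=M\theta^{j+1},\qquad r_\theta(z_j,1)=\frac{MK}{\gamma}(\theta^j-1).
$$
Take $\Theta=[-2K^2,2K^2]^3$ and $\theta^*=0$. The data are correctly specified, with $\mu(z_j)=\frac1{3M}$ and $\mu(x_j)=\frac13(1-\frac1M)$. The logit at the observed state $z_j$ determines $\theta^j$. So Assumption 1 holds and $\theta^*$ is the unique maximizer of $L$.

*The regression step.* Put $w_j=K\pi(1\mid z_j)$. The logit of $\Psi(\theta,\pi)$ at $x_j$ is
$$
M\big[\theta^{j+1}+w_j(\theta^j-1)\big]+\gamma h(w_j/K).
$$
As $M\to\infty$, we have $\pi_{\theta^*}(1\mid x_j)\to\frac12$. Hence, uniformly in $\theta\in\Theta$ and $w\in[0,K]^3$,
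$$
-\frac6M\,\ell(\Psi(\theta,\pi))\ \to\ \sum_j\big|\theta^{j+1}+w_j(\theta^j-1)\big| .
$$
Cyclic systems of this form are also known to make pivoting methods cycle (Stickney and Watson, 1978). The limit vanishes at exactly one point, which lies in $\Theta$ and is given by
$$
\theta^j-1=\frac{S_j-1}{1+w_0w_1w_2},\qquad S_j=w_{j-1}(1-w_{j+1}).
$$
By compactness, the maximizer in (2) converges to this point uniformly in $w$. When $|S_j-1|\ge\frac12$, the limiting value of $|\theta^j-1|$ is at least $1/(2+2K^3)$.

Arithmetic NPL replaces $w_j$ by $(1-\alpha_k)w_j+\alpha_kW_j$, where $W_j=K\sigma(MK(\theta_k^j-1)/\gamma)\in[0,K]$. We can therefore fix $M$ so large that, for all $w$,
$$
S_j\ge\tfrac32\ \Rightarrow\ W_j\ge\tfrac K2,\qquad\qquad S_j\le\tfrac12\ \Rightarrow\ W_j\le\tfrac18. \tag{14}
$$

Say that $j$ *leads* if $w_{j-1}\le\frac14$ and $w_j\ge8$. We show that if $j$ leads at some time, then $j+1$ leads at a later time. Each $w_j$ is then infinitely often at least $8$ and infinitely often at most $\frac14$, so the policies do not converge. By symmetry, take $j=1$.

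If $w_0\le\frac14$ and $w_1>2$, then $S_0\le0$, $S_1\le\frac14$ and $S_2\ge\frac32$. In that situation (14) gives
$$
W_0\le\tfrac18,\qquad W_1\le\tfrac18,\qquad W_2\ge\tfrac K2. \tag{15}
$$

*Large steps.* Let $K=32$ and $\alpha\ge\frac{255}{256}$. One step with (15) gives $w_1\le(1-\alpha)K+\frac18\le\frac14$ and $w_2\ge\alpha K/2\ge8$. So $2$ leads.

*Small steps.* Let $K=2^{17}$, $\alpha_k\le\frac{255}{256}$ and $\sum_k\alpha_k=\infty$. We distinguish two phases. In each, $\beta$ denotes the product of the factors $1-\alpha_k$ since the phase began.

The first phase lasts while $w_1>2$. By (15), the bound $w_0\le\frac14$ persists, and $w_1\le\beta K+\frac18$. Since $\beta$ would otherwise tend to zero, the phase ends. At that time $8\beta\le w_1\le2$, so $\beta\le\frac14$. Hence $w_2\ge(1-\beta)K/2\ge K/4$.

The second phase starts there and ends when its own $\beta$ is first at most $\frac1{16}$. Throughout this phase, including its end, $\beta\ge\frac1{16}\cdot\frac1{256}=2^{-12}$. So $w_2\ge\beta K/4\ge8$. It follows that $S_1=w_0(1-w_2)\le0$, whatever the value of $w_0$, and thus $W_1\le\frac18$. At the end of the phase, $w_1\le\frac2{16}+\frac18=\frac14$ and $w_2\ge8$. So $2$ leads.

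*One model for all steps.* Take the disjoint union of the rings with $K=32$ and $K=2^{17}$, with separate parameters and half of the data on each. The regression then separates over the two rings. Start from any policy with $w_0<\frac14$ and $w_1>8$ in both. For each choice of step sizes in the theorem, at least one ring fails to converge. ∎
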